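\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\def\R{\mathbb{R}}
\def\loynes{\theta^*}
\def\X{\mathbf{X}}
\DeclareMathOperator{\iq}{iq}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Estimating Loynes' exponent under non-linear scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A queue whose input has long memory can have a Weibull-like tail,
$\log P(W>x)\sim-\loynes x^\beta$. Duffy and Meyn asked whether $\beta$
and $\loynes$ can be estimated together from observed increments, and how
the non-linear scaling affects the estimates. We answer both questions.
One model-free estimator of the pair errs with probability at most
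$\exp(-cn^\gamma)$ whenever the input forgets its past at speed
$k^\gamma$, $\gamma<1$. For a non-parametric class of functionals of
long-memory Gaussian processes, it satisfies a large deviation principle at
speed $n^\beta$ whose rate function has a unique zero, and no consistent
estimator has a higher speed. For an unknown increasing transformation of
a Gaussian process with unknown spectrum, we find the best possible rate
function and attain it. It is the same as if everything but one location
parameter were known.
\end{abstract}

\section{Introduction}

Let $\{X(n)\}$ be a stationary sequence with negative mean, and set
$S(n):=X(1)+\cdots+X(n)$ with $S(0):=0$. Loynes' distribution
\cite{Loynes}, which arises in the steady state of the single server queue,
is the law of $W=\sup_{n\ge0}S(n)$. For many inputs there are
$\beta,\loynes\in(0,\infty)$ such that
\begin{equation}
\label{eq:tail}
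\lim_{x\to\infty}x^{-\beta}\log P(W>x)=-\loynes .
\end{equation}
We call $\beta$ the shape and $\loynes$ Loynes' exponent. Under the
conditions of Glynn and Whitt \cite{GW}, $\beta=1$. If $\{S(n)/n^A\}$
satisfies a Large Deviation Principle (LDP) at speed $n^V$ and a uniform
tail bound, then $\beta=V/A$ \cite{DO,DLS}. Shapes $\beta<1$ are produced by
i.i.d.\ Weibull increments \cite{Nagaev,Ver}, by on--off sources with
Weibull sojourns \cite{DS}, and by fractional Gaussian noise with Hurst
index $H>1/2$, for which $\beta=2-2H$.

Predicting overflow from traffic measurements requires estimates of these
constants \cite{DLORT}. For $\beta=1$, Duffy and Meyn \cite{DM} conjectured
that there are non-parametric estimates of $\loynes$ satisfying an LDP
whose rate function vanishes only at the true value. They verified this for
finite Markov chains and, using \cite{DMet}, for bounded i.i.d.\ blocks.
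Duffy and Williamson \cite{DW} later proved an LDP for the plug-in
estimator under every i.i.d.\ law. These results concern the root of the
scaled cumulant generating function, which says nothing about $\loynes$
when $\beta<1$. The paper \cite{DM} ends with two questions about that
regime: whether $V/A$ and $\loynes$ can be estimated simultaneously, and
what the scaling does to the estimators. Our answers are as follows.

(I) Simultaneous estimation is possible. One estimator, which is given no
information about the model, has stretched exponentially small error
probabilities for all three inputs above and for many others
(Theorem~\ref{thm:general}). The tail hypotheses alone, without a
restriction on memory, do not allow even consistency
(Proposition~\ref{prop:no}).

(II) For functionals of long-memory Gaussian processes, the same estimator
has the property conjectured in \cite{DM}, with the speed $n$ replaced by
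$n^\beta$ (Theorem~\ref{thm:ldp}).

(III) That loss of speed is unavoidable. For increasing functionals we
determine the optimal rate function and construct an estimator that has it
(Theorem~\ref{thm:opt}).

We know of no earlier LDP for estimates of $\loynes$ with $\beta<1$.
Several ingredients are borrowed. Estimation from the largest observed
backlog is studied in \cite{BW,ZG04}, where \cite{ZG04} treats exponential
tails under short-range dependence and includes a moving-average variant.
The growth of the largest backlog under fractional Brownian input is found
in \cite{ZG00}. Robust aggregation of many rough estimates goes back to
\cite{NY}. Lemma~\ref{lem:count} combines the Cantor set construction of
Merlev\`ede, Peligrad and Rio \cite{MPR} with the sprinkling technique of
dependent percolation (see \cite{Muirhead}). That the cheapest deviations of
a strongly correlated Gaussian field are slowly varying shifts was shown
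for the free field by Bolthausen and Deuschel \cite{BD}. Our lower bound is
Bahadur's change of measure \cite{Bahadur}, evaluated with a theorem of
Adenstedt \cite{Aden}.

\section{Estimating the shape and the exponent together}

Write $X(i:j)=(X(i),\ldots,X(j))$. For $x\in\R^k$, let $\|x\|$ be the
maximum norm and $\bar x$ the average of the coordinates. A scalar added to
$x$ is added to each coordinate. For $B\subset\R^k$, put
$B^\epsilon=\{x:\dist(x,B)\le\epsilon\}$. The positive constants $c,C$ may
depend on the process and on fixed tolerances. We use two hypotheses on a
stationary process.
\begin{itemize}
\item[(T)] Equation \eqref{eq:tail} holds, and for some $d>0$ we have
$P(S(k)\ge-dk)\le\exp(-dk^\beta)$ for all large $k$.
\item[(D$_\gamma$)] There are $c,C$ with the following property. For all
$j,k\ge1$ and $\epsilon\in(0,1]$ one can construct a copy $X'$ of
$X(k+1:k+j)$, independent of $\{X(i):i\le0\}$, such that
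\[
P\bigl(\|X'-X(k+1:k+j)\|>\epsilon\bigr)\le Cj\exp(-c\epsilon^2k^\gamma).
\]
\end{itemize}
Throughout, $0<\gamma<1$. The second part of (T) holds if $\{S(n)/n\}$
satisfies an LDP at speed $n^\beta$ with a rate function bounded away from
zero on some half-line $[-d,\infty)$. In particular (T) holds under the
conditions of \cite{GW} and for the three inputs in the introduction.

By Berbee's coupling lemma \cite{Berbee}, (D$_\gamma$) holds if the
coefficients of absolute regularity are $O(\exp(-ck^\gamma))$. This covers
i.i.d.\ sequences and finite irreducible aperiodic chains with every
$\gamma<1$. It covers aperiodic on--off sources with Weibull sojourns of
shape $\beta<1$, with $\gamma=\beta$ (see \cite[Section 2.1.1]{MPR}). The
tolerance $\epsilon$ also admits long memory. A Gaussian process satisfies
(D$_\gamma$) if $\Var E(X(k)\mid X(i),i\le0)=O(k^{-\gamma})$, as one sees by
replacing the conditional expectations with an independent copy. By its
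moving average representation, fractional Gaussian noise has this property
with $\gamma=2-2H=\beta$. Finally, (D$_\gamma$) is preserved by independent
superposition and by Lipschitz functions of finitely many consecutive
values.

{\bf The estimation scheme.} The largest backlog that a string $x\in\R^k$
creates in an initially empty queue is
\[
M(x):=\max_{0\le i\le j\le k}(x_{i+1}+\cdots+x_j).
\]
Given $X(1:n)$ with $n$ large, put
\[
m=\lceil e^{\sqrt{\log n}}\rceil,\qquad l=\lceil\log n\rceil,\qquad
\rho=\log\log n,\qquad N=n-m+1,
\]
and consider the windows $\X_i=X(i+1:i+m)$, $0\le i<N$. Note that
$m=n^{o(1)}$, $\log\log m\sim\rho/2$ and $\log l\sim\rho$. For $x\in\R^m$,
let $x^\circ=x-[\bar x+1/\rho]^+$. This changes $x$ only if the window is
overloaded or nearly so. Define
\[
b(x):=\frac{\log\log m}{\log(2+M(x^\circ))},\qquad
t(x,b):=\frac{\log l}{(1+M(x_1,\ldots,x_l))^{b}} ,
\]
where $t$ uses only the first $l$ coordinates. We identify a list
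$(y_i)_{i<N}$ with the step function $s\mapsto y_{\lfloor Ns\rfloor}$ on
$[0,1)$. The interquartile mean of a function $y$ on $[0,1)$ is
$\iq(y)=2\int_{1/4}^{3/4}y^\uparrow(s)\,ds$, where $y^\uparrow$ is the
increasing rearrangement of $y$. Our estimates are
\begin{equation}
\label{eq:est}
\beta(n):=\iq\bigl((b(\X_i))_{i<N}\bigr),\qquad
\loynes(n):=\iq\bigl((t(\X_i,\beta(n)))_{i<N}\bigr).
\end{equation}
The shape is measured on a much longer scale than the exponent, so that its
error has a vanishing effect on $t$.

\begin{theorem}
\label{thm:general}
Assume {\rm(T)} and {\rm(D$_\gamma$)}. Then for every $\delta>0$,
\[
\limsup_{n\to\infty}\frac1{n^{\gamma}}\log
P\bigl(|\beta(n)-\beta|>\delta\ \text{ or }\ |\loynes(n)-\loynes|>\delta\bigr)<0 .
\]
In particular, $(\beta(n),\loynes(n))\to(\beta,\loynes)$ almost surely.
\end{theorem}

We first show that a typical window gives the right answer, even after a
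small perturbation.

\begin{lemma}
\label{lem:peak}
Assume {\rm(T)} and {\rm(D$_\gamma$)}. For every $\delta>0$ there is
$\epsilon>0$ such that, with probability tending to one as $k\to\infty$,
every $x$ with $\|x-X(1:k)\|\le\epsilon$ satisfies
$|M(x)^{-\beta}\log k-\loynes|\le\delta$.
\end{lemma}

\begin{proof}
Take $\delta<\loynes$ and choose $K$ with $dK^\beta>\loynes$. By (T), the
sum of $P(S(j)\ge-dj)$ over $j>Ky$ is at most
$\exp(-(dK^\beta-o(1))y^\beta)$ as $y\to\infty$. Hence, for
$\epsilon<\min(d,1/K)$,
\begin{align*}
P\Bigl(\sup_j\,(S(j)+\epsilon j)>y\Bigr)
&\le\exp\bigl(-(\loynes(1-K\epsilon)^\beta-o(1))y^\beta\bigr),\\
p:=P\Bigl(\max_{j\le Ky}S(j)>y\Bigr)
&=\exp\bigl(-(\loynes+o(1))y^\beta\bigr).
\end{align*}
Put $y^\beta=\log k/(\loynes-\delta)$ in the first estimate and sum over the
$k$ starting points. For small $\epsilon$ this gives
$P(M(X(1:k)+\epsilon)>y)\to0$. Since $M$ is increasing, one half of the
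claim follows.

Now put $y^\beta=\log k/(\loynes+\delta/2)$, so that
$p=k^{-1+2\alpha+o(1)}$ for some $\alpha\in(0,1/2)$. Place
$k^{1-\alpha+o(1)}$ blocks of length $\lfloor Ky\rfloor$ in $[1,k]$,
separated by gaps of at least $k^\alpha$. Say that a block succeeds if one
of its partial sums exceeds $(1-K\epsilon)y$. If $F$ is the event that all
the blocks before a given one fail, (D$_\gamma$) gives
\[
P(F\text{ and the given block fails})\le
(1-p)P(F)+CKy\exp(-c\epsilon^2k^{\alpha\gamma}).
\]
By iteration, some block succeeds with probability tending to one. In that
case $M(x)\ge(1-2K\epsilon)y$, which is the other half of the claim when
$\epsilon$ is small.
\end{proof}

With $k=l$, the backlog in Lemma~\ref{lem:peak} has order $\rho^{1/\beta}$.
Changing the power $\beta$ by at most $\rho^{-1/2}$ therefore changes $t$
by a factor $1+o(1)$. So for every $\delta>0$ there is $\epsilon>0$ such
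that, with probability tending to one,
\begin{equation}
\label{eq:t}
|t(x,b)-\loynes|\le\delta\quad\text{whenever}\quad
\|x-X(1:l)\|\le\epsilon\ \text{ and }\ |b-\beta|\le\rho^{-1/2}.
\end{equation}
The next lemma upgrades such a statement to a bound at speed $n^\gamma$.

\begin{lemma}
\label{lem:count}
Assume {\rm(D$_\gamma$)} and fix $\epsilon\in(0,1]$. If the sets
$B=B_n\subset\R^m$ satisfy $P(\X_0\in B^\epsilon)\to0$, then
$P(\#\{i<N:\X_i\in B\}\ge N/4)\le\exp(-cn^\gamma)$ for large $n$.
\end{lemma}

\begin{proof}
Let $q=2^{-(1-\gamma)/3}$ and $\eta_j=(1-q)q^j/16$, so that
$\sum_{j\ge0}\eta_j=1/16$. Put $\epsilon_j=\epsilon\sum_{i<j}\eta_i$, and
choose $j^*$ with $N^\gamma\le2^{j^*}<2N^\gamma$. Define $L_0=N$ and
$L_{j+1}=\lfloor(1-\eta_j)L_j/2\rfloor$. Start from the interval
$\{0,\ldots,N-1\}$. At each stage $j<j^*$, replace every interval, which has
length $L_j$, by two children consisting of its first and its last $L_{j+1}$
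points. At most $N/16+2^{j^*+1}\le N/8$ indices are removed in all. In
particular $N2^{-j-1}\le L_j\le N2^{-j}$.

With $\alpha=\gamma+(1-\gamma)(2+\gamma)/3<1$, we have for $j<j^*$
\[
\eta_j^2(\eta_jL_j)^\gamma\ge cN^\gamma2^{-\alpha j}\ge cN^{\gamma(1-\alpha)} .
\]
Thus $\eta_jL_j$ exceeds a fixed positive power of $n$, and the increments
used by the windows of two sibling intervals are separated by at least
$\eta_jL_j-m\ge\eta_jL_j/2$. By (D$_\gamma$), the increments of the right
child are within $\epsilon\eta_j$ of a copy independent of those of the
left child, except with probability $Cn\exp(-c_1N^\gamma2^{-\alpha j})$.
Here $c_1>0$ does not depend on $j$ or $n$.

In one interval of stage $j$, let $T_j$ count the indices $i$ that are never
removed and have $\X_i\in B^{\epsilon_j}$. By stationarity its law does not
depend on the interval. Put $\lambda=c_1N^{\gamma-1}/2$ and
$\phi_j=Ee^{\lambda T_j}$. Since $\epsilon_{j+1}=\epsilon_j+\epsilon\eta_j$,
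the coupling gives, for large $n$ and all $j<j^*$,
\[
\phi_j\le\phi_{j+1}^2+Cn\exp\bigl(\lambda L_j-c_1N^\gamma2^{-\alpha j}\bigr)
\le\phi_{j+1}^2+1/n .
\]
As $\phi_{j+1}\ge1$, we get $\log\phi_j\le2\log\phi_{j+1}+1/n$. At the last
stage $\lambda L_{j^*}\le c_1/2$, so by convexity
$\phi_{j^*}\le1+e^{c_1/2}P(\X_0\in B^\epsilon)=1+o(1)$. Hence
$\log\phi_0=o(N^\gamma)$. The event in the lemma implies $T_0\ge N/8$,
which has probability at most $\phi_0\exp(-c_1N^\gamma/16)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Call $x\in\R^m$ accurate if $|b(x)-\beta|\le\rho^{-1/2}$ and
$|t(x,b)-\loynes|\le\delta$ for all $b$ with $|b-\beta|\le\rho^{-1/2}$. Let
$\epsilon$ be small. By (T), with probability tending to one every $x$
within $2\epsilon$ of $\X_0$ has $\bar x\le-d/2$, and so $x^\circ=x$.
Lemma~\ref{lem:peak} with $k=m$ then gives $b(x)=\beta+O(1/\rho)$, and with
\eqref{eq:t} all these $x$ are accurate. Lemma~\ref{lem:count} therefore
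applies to the set of inaccurate strings. If fewer than $N/4$ windows are
inaccurate, then $|\beta(n)-\beta|\le\rho^{-1/2}$, and consequently
$|\loynes(n)-\loynes|\le\delta$.
\end{proof}

{\bf The need for a condition on memory.} Ergodicity cannot take the place
of (D$_\gamma$), even when the shape is known.

\begin{proposition}
\label{prop:no}
Fix $\beta\in(0,1)$. No sequence of estimators converges in probability to
$\loynes$ for every stationary ergodic process that satisfies {\rm(T)} with
shape $\beta$.
\end{proposition}

\begin{proof}
Let $\{\xi(k)\}$ be i.i.d.\ with $P(\xi(1)>x)=\exp(-x^\beta)$, and let
$\mu>E\xi(1)$. Let $Y_1,Y_2,\ldots$ be stationary chains on $\{0,1\}$,
independent of each other and of $\xi$. At each step $Y_j$ is redrawn from
the Bernoulli$(2^{-j})$ law with probability $p_j>0$, and otherwise keeps
its value. For $1\le i\le\infty$, set
\[
X^{(i)}(k)=\max\Bigl(\xi(k)/2,\ \min\bigl(\xi(k),\,\sup_{j\le i}e^jY_j(k)\bigr)\Bigr)-\mu .
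\]
These are factors of a product of mixing processes, so they are ergodic. For
finite $i$, $X^{(i)}$ lies between two i.i.d.\ sequences with negative means
and ultimate tail $\exp(-2^\beta(x+\mu)^\beta)$. It therefore satisfies (T)
with $\loynes=2^\beta$ \cite{Nagaev,Ver}. On the other hand
$X^{(\infty)}\le\xi-\mu$, and
$P(X^{(\infty)}(1)>x)\ge2^{-j}\exp(-(x+\mu)^\beta)$ when $e^j>x+\mu$. So
$X^{(\infty)}$ satisfies (T) with $\loynes=1$.

Suppose a consistent estimator exists. Start with $p_1=1$. Given
$p_1,\ldots,p_i$, choose $n_i>n_{i-1}$ so that the estimate based on
$X^{(i)}(1:n_i)$ exceeds $(1+2^\beta)/2$ with probability at least $1/2$,
and put $p_{i+1}=1/n_i$. The strings $X^{(i)}(1:n_i)$ and
$X^{(\infty)}(1:n_i)$ differ with probability at most
$\sum_{j>i}2^{-j}(1+n_ip_j)\le2^{1-i}$. Thus the estimator is not consistent
for $X^{(\infty)}$.
\end{proof}

\section{Long memory, the LDP and the best rate function}

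For exact asymptotics we consider the following class.
\begin{itemize}
\item[(G)] The sequence $\{Z(k)\}$ is stationary, centered and Gaussian with
unit variance, satisfies (D$_\gamma$) for some $\gamma$, and has
\[
EZ(0)Z(k)=\int_{-\pi}^\pi e^{ik\omega}|\omega|^{\beta-1}f(\omega)\,d\omega ,
\]
where $0<\beta<1$ and $f$ is even, continuous and positive on $[-\pi,\pi]$.
For some $r\ge0$ and a Lipschitz function $G:\R^{r+1}\to\R$, put
\[
X_u(k)=G(Z(k:k+r)+u),\qquad g(u)=EX_u(1),\qquad u\in\R .
\]
The smooth function $g$ satisfies $g(0)<0<\sup g$, has only simple zeros,
and does not attain its supremum. The observed process is $X=X_0$.
\end{itemize}
The observer knows none of $\beta$, $f$, $r$ and $G$. If $r=0$ and $G$ is
strictly increasing, then $g'>0$ and the last two conditions on $g$ are
automatic.

Let $\hat\phi(y)=\int_0^1\phi(s)e^{isy}\,ds$, and define an operator $Q$ on
$L^2[0,1]$ by
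\[
\langle\phi,Q\phi\rangle=f(0)\int_\R|\hat\phi(y)|^2|y|^{\beta-1}\,dy .
\]
Its kernel is $2f(0)\Gamma(\beta)\cos(\pi\beta/2)|s-s'|^{-\beta}$, and it is
positive, injective and compact. Put $\Lambda(h)=\frac12\|Q^{-1/2}h\|_2^2$
on the range of $Q^{1/2}$, and $\Lambda=\infty$ elsewhere. This is a good
rate function with $\Lambda(h)\ge c\|h\|_2^2$. For $b>0$, let $w_b$ be the
probability density on $(0,1)$ proportional to $(s(1-s))^{(b-1)/2}$. The
classical identity (see \cite{NVV})
\[
\int_0^1(s(1-s))^{(\beta-1)/2}|s-s'|^{-\beta}\,ds=\frac{\pi}{\cos(\pi\beta/2)},
\qquad 0<s'<1,
\]
shows that $Qw_\beta$ is the constant
\[
v:=2\pi f(0)\,\Gamma(\beta)\Gamma(1+\beta)\big/\Gamma\bigl(\tfrac{1+\beta}2\bigr)^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:cap}
\min\{\Lambda(h):\langle w_\beta,h\rangle=u\}=\frac{u^2}{2v},
\quad\text{attained at the constant function }h=u .
\end{equation}
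Finally, define
\[
\Theta(u,a):=\inf\Bigl\{\frac{\Lambda(h)}{x^\beta}:\ x>0,\
\int_0^1g(u+h(s))\,ds=a+x\Bigr\},\qquad\Theta(u):=\Theta(u,0).
\]
A sequence of events $E_n$ is called \emph{negligible} if
$n^{-\beta}\log P(E_n)\to-\infty$. We use exponential equivalence and the
contraction principle \cite[Theorems 4.2.13 and 4.2.1]{DZ} at this speed.

\begin{theorem}
\label{thm:ldp}
Assume {\rm(G)}. Then \eqref{eq:tail} holds with $\loynes=\Theta(0)$. The
events $\{|\beta(n)-\beta|>\rho^{-1/2}\}$ are negligible, and
$\{\loynes(n)\}$ satisfies the LDP at speed $n^\beta$ with the good rate
function
\[
J(x)=\inf\{\Lambda(h):\iq(\Theta\circ h)=x\}.
\]
Moreover, $J(x)=0$ if and only if $x=\loynes$.
\end{theorem}

The proof shows that, even during a deviation at speed $n^\beta$, most
windows near time $sn$ look like typical windows of $X_{h(s)}$ for a random
profile $h$. We use Gaussian concentration \cite{Ledoux}: if $Y$ is a
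Gaussian element of a Hilbert space whose covariance has norm at most
$\sigma^2$, and $F$ is $1$-Lipschitz, then
\begin{equation}
\label{eq:gc}
P(|F(Y)-EF(Y)|>y)\le2\exp(-y^2/(2\sigma^2)).
\end{equation}
Splitting the spectrum at $|\omega|=1/k$ shows that the covariance of
$Z(1:k)$ has norm at most $Ck^{1-\beta}$. So the partial sums $S_u$ of $X_u$
satisfy, uniformly in $u$,
\begin{equation}
\label{eq:sum}
P(|S_u(k)-kg(u)|>y)\le2\exp(-cy^2/k^{2-\beta}).
\end{equation}

\begin{lemma}
\label{lem:profile}
For each $n$ one can construct, jointly with $Z$, a random step function
$h_n=(U_i)_{i<N}$ with the following properties.

{\rm(a)} $\{h_n\}$ satisfies the LDP in $L^2[0,1]$ at speed $n^\beta$ with
rate function $\Lambda$.

{\rm(b)} Put $\zeta_i=Z(i+1:i+m+r)-U_i$. For any sets
$B=B_n\subset\R^{m+r}$, outside a negligible event the proportion of $i<N$
with $\zeta_i\in B$ is at most $P(Z(1:m+r)\in B^{3/m})+2/m$.
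\end{lemma}

\begin{proof}
Write $Z=U+R$, where the independent Gaussian processes $U$ and $R$ carry
the frequencies $|\omega|\le n^{-1/2}$ and $|\omega|>n^{-1/2}$ respectively.
Then $\Var U(0)\le Cn^{-\beta/2}$, and the covariance of $R$ has norm at
most $Cn^{(1-\beta)/2}$. The spectral representation extends $U$ to a smooth
process on $\R$. In $L^2[0,2n]$, its derivative has
$E\|U'\|_2^2\le Cn^{-\beta/2}$ and covariance norm at most
$Cn^{-(1+\beta)/2}$. Since $(1+\beta)/2>\beta$, \eqref{eq:gc} shows that
$\{\|U'\|_2>m^{-2}\}$ is negligible. Put $U_i=U(i)$. Outside a negligible
event,
\begin{equation}
\label{eq:flat}
|U(s)-U_i|\le1/m\quad\text{for all }i<N\text{ and }s\in[i,i+m+r].
\end{equation}

(a) By \eqref{eq:flat} it is enough to consider $H_n(s)=U(Ns)$. We have
\[
N^\beta\Var\langle\phi,H_n\rangle
=\int_{|y|\le N/\sqrt n}|\hat\phi(y)|^2|y|^{\beta-1}f(y/N)\,dy .
\]
This tends to $\langle\phi,Q\phi\rangle$ and is at most
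$C\langle\phi,Q\phi\rangle$. Let $q_1\ge q_2\ge\cdots$ be the eigenvalues of
$Q$, and let $\Pi$ project onto the first $j$ eigenfunctions. The finite
dimensional Gaussian vector $\Pi H_n$ satisfies the LDP with rate function
$\Lambda$ on the range of $\Pi$. Since $E\|H_n\|_2^2\to0$, \eqref{eq:gc}
gives
\[
e_n:=P(\|H_n-\Pi H_n\|_2>\delta)\le2\exp(-c\delta^2n^\beta/q_{j+1})
\]
for large $n$, with $c$ independent of $j$ and $\delta$. For given $h$,
$y$, $\delta$ and all large $j$,
\begin{align*}
P(\|H_n-h\|_2<3\delta)&\ge P(\|\Pi H_n-\Pi h\|_2<\delta)-e_n,\\
P\bigl(\dist_{L^2}(H_n,\{\Lambda\le y\})>\delta\bigr)&\le P(\Lambda(\Pi H_n)>y)+e_n .
\end{align*}
Now $q_j\to0$, $\Lambda(\Pi h)\le\Lambda(h)$, and $\Lambda$ has compact
level sets. The lower and upper bounds of the LDP follow.

(b) Let $\psi(z)=[1-m\dist(z,B^{1/m})]^+$, and let $\Psi$ be the average of
$\psi(R(i+1:i+m+r))$ over $i<N$. Under \eqref{eq:flat}, the proportion in
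question is at most $\Psi$. As a function of $R$, $\Psi$ has Euclidean
Lipschitz constant at most $m\sqrt{(m+r)/N}$. Hence
$P(\Psi>E\Psi+1/m)\le2\exp(-cn^{(1+\beta)/2}m^{-5})$, and this event is
negligible. Since $\psi$ vanishes off $B^{2/m}$,
\[
E\Psi\le P(Z(1:m+r)\in B^{3/m})+P(\|U(1:m+r)\|>1/m).
\]
By Chebyshev's inequality the last term is at most $1/m$ for large $n$.
\end{proof}

\begin{lemma}
\label{lem:tail}
If $g(u)<a<\sup g$, then $X_u-a$ satisfies {\rm(T)} with shape $\beta$ and
exponent $\Theta(u,a)\in(0,\infty)$.
\end{lemma}

\begin{proof}
Under \eqref{eq:flat}, $S_u(N)/N$ differs by $O(1/m)$ from the average of
$G(R(i+1:i+1+r)+U_i+u)$ over $i<N$. Given $U$, this average is a
$CN^{-1/2}$-Lipschitz function of $R$, with mean
$\int_0^1g(u+h_n)+O(n^{-\beta/4})$. By \eqref{eq:gc}, $S_u(N)/N$ is
exponentially equivalent to $\int_0^1g(u+h_n)$. As $N$ takes all large
integer values, $\{S_u(k)/k-a\}$ satisfies the LDP at speed $k^\beta$ with
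rate function $I(x)=\inf\{\Lambda(h):\int_0^1g(u+h)=a+x\}$. We have
$\Theta(u,a)=\inf_{x>0}x^{-\beta}I(x)$. This is finite because $\Lambda$ is
finite on constants. It is positive because $g$ is Lipschitz, so that
$I(x)\ge c(x+a-g(u))^2$.

The passage to the supremum is as in \cite{DO,DLS}. Write
$P_k=P(S_u(k)-ak>y)$ and let $y\to\infty$. For $0<x'<x$ and
$k=\lceil y/x'\rceil$, the LDP gives
$\liminf y^{-\beta}\log P_k\ge-I(x)/(x')^\beta$. This yields the lower bound
in \eqref{eq:tail}. By \eqref{eq:sum}, for large $K$ the sum of $P_k$ over
$k\notin[y/K,Ky]$ is at most $\exp(-cK^\beta y^\beta)$ when $y$ is large,
with $c$ independent of $K$. Along any sequence with $y/k\to x\in[1/K,K]$,
the LDP gives $\limsup y^{-\beta}\log P_k\le-\Theta(u,a)(x'/x)^\beta$ for
every $x'\in(0,x)$. There are at most $Ky$ such terms, so the upper bound
follows. The second part of (T) follows from \eqref{eq:sum}.
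\end{proof}

For a string $z$, write $G[z]$ for the string with entries
$G(z_k,\ldots,z_{k+r})$. Thus $\X_i=G[\zeta_i+U_i]$. The next lemma includes
the shifts $u$ that make the queue critical or unstable.

\begin{lemma}
\label{lem:local}
The function $\Theta$ is finite and continuous, and it vanishes exactly
where $g\ge0$. Given $D,\delta>0$, there is $\epsilon>0$ such that, with
probability tending to one, the following hold for all $|u|\le D$.

{\rm(a)} $|t(G[z+u],b)-\Theta(u)|\le\delta$ whenever
$\|z-Z(1:l+r)\|\le\epsilon$ and $|b-\beta|\le\rho^{-1/2}$.

{\rm(b)} $|b(G[z+u])-\beta|\le\rho^{-1/2}$ whenever $\|z-Z(1:m+r)\|\le4/m$.
\end{lemma}

\begin{proof}
(a) First fix $u$. If $g(u)<0$, use Lemma~\ref{lem:tail} and \eqref{eq:t}.
If $g(u)>0$, the choice $h=0$ gives $\Theta(u)=0$. For small $\epsilon$,
\eqref{eq:sum} shows that $M(G[z+u])\ge lg(u)/2$ with probability tending to
one, so $t\to0$. If $g(u)=0$, the zero is simple, so for small $a>0$ there
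is a constant $h=O(a)$ with $g(u+h)=2a$. Hence
$\Theta(u)\le\Theta(u,a)=O(a^{2-\beta})$ and $\Theta(u)=0$. Since
$0\le t(x,b)\le t(x-a,b)$, we may apply \eqref{eq:t} to $X_u-a$ with $a$
small.

So (a) holds for each single $u$, with some $\epsilon(u)>0$. If
$|u'-u|\le\epsilon(u)/2$, the statement at $u$ applies to $z+u'-u$ for every
$z$ within $\epsilon(u)/2$ of $Z(1:l+r)$. Comparison with the statement at
$u'$ gives $|\Theta(u')-\Theta(u)|\le2\delta$. This proves continuity, and
a finite cover of $[-D,D]$ gives (a) with $3\delta$ in place of $\delta$.

(b) Let $y=(\rho^2\log m)^{1/\beta}$. Since
$(y+k/(8\rho))^2\ge y^\beta(k/(8\rho))^{2-\beta}$, \eqref{eq:sum} gives
\[
P\bigl(|S_u(k)-kg(u)|>y+k/(8\rho)\bigr)\le2\exp(-c\rho^\beta\log m).
\]
Sum this over all subintervals of $[1,m]$ and over a $1/m$-net of $[-D,D]$,
and use the Lipschitz property of $G$. With probability tending to one, for
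every $x=G[z+u]$ as in (b), each sum of $k$ consecutive entries of $x$ is
within $y+k/(4\rho)$ of $kg(u)$. In particular
$|\bar x-g(u)|\le1/(2\rho)$. The amount subtracted in forming $x^\circ$ is
then at least $g(u)+1/(2\rho)$, so $M(x^\circ)\le y$.

Choose $a$ with $\max_{|u|\le D}[g(u)]^+<a<\sup g$. For large $n$ the amount
subtracted is at most $a$. By Lemmas~\ref{lem:peak} and \ref{lem:tail} and
a finite cover of $[-D,D]$, we have
$M(x^\circ)\ge M(x-a)\ge c(\log m)^{1/\beta}$ for all these $x$, with
probability tending to one. Therefore
$\log(2+M(x^\circ))=\beta^{-1}\log\log m+O(\log\rho)$, and
$b(x)=\beta+O(\rho^{-1}\log\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Lemma~\ref{lem:tail} gives $\loynes=\Theta(0)$. By
Lemma~\ref{lem:profile}(a), an event is negligible if its intersection with
$\{\|h_n\|_2\le K\}$ is negligible for every $K$. So assume
$\|h_n\|_2\le K$. At least $8/9$ of the $U_i$ then lie in $[-3K,3K]$. Apply
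Lemma~\ref{lem:profile}(b) to the set of $z$ for which the inequality in
Lemma~\ref{lem:local}(b) fails for some $|u|\le3K$. Outside a negligible
event, more than $3/4$ of the $b(\X_i)$ are within $\rho^{-1/2}$ of $\beta$,
and hence so is $\beta(n)$.

Let $\delta<1/16$, and use Lemma~\ref{lem:local}(a) in the same way with
$D=K/\sqrt\delta$. Outside a negligible event,
$|t(\X_i,\beta(n))-\Theta(U_i)|\le\delta$ for all but a proportion $2\delta$
of the indices. The $s$-quantile of the first list then lies, up to
$\delta$, between the $(s-2\delta)$- and $(s+2\delta)$-quantiles of the
second. Integration gives
\[
|\loynes(n)-\iq(\Theta\circ h_n)|
\le\delta+4\delta\,(\Theta\circ h_n)^\uparrow(7/8)
\le\delta+4\delta\max_{|u|\le3K}\Theta(u).
\]
Thus $\loynes(n)$ and $\iq(\Theta\circ h_n)$ are exponentially equivalent.
The map $h\mapsto\iq(\Theta\circ h)$ is continuous on $L^2$, because
$\Theta$ is continuous and $\iq$ is continuous under convergence in measure.
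The contraction principle gives the LDP. Since $\Lambda$ is good and
vanishes only at $0$, $J$ vanishes only at $\Theta(0)$.
\end{proof}

{\bf The best rate function.} Equation \eqref{eq:cap} suggests that an
optimal estimator should behave like $\Theta(\langle w_\beta,h_n\rangle)$.
But neither $\Theta$ nor $h_n$ is known, and there need be no window whose
shift is near $\langle w_\beta,h_n\rangle$. When $G$ is increasing, ranks
can be used to move every window to that shift.

Let $\Phi$ be the standard normal distribution function, and let $\clip$
denote truncation to $[-\rho,\rho]$. For $x\in\R^m$ with empirical
distribution function $F_x$, define
\[
\hat z_x(y)=\clip\Phi^{-1}(F_x(y)),\qquad
\hat G_x(s)=\min\{y:F_x(y)\ge\Phi(s)\}.
\]
Let $\nu$ be the step function with values $\nu_i=\hat z_{\X_i}(0)$, and put
$\bar\nu=\langle w_{\beta(n)},\nu\rangle$. Define strings
$\mathbf Y_i\in\R^l$ and a second estimator by
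\[
\mathbf Y_i(k)=\hat G_{\X_i}\bigl(\hat z_{\X_i}(X(i+k))+\nu_i-\bar\nu\bigr),
\qquad
\tilde\theta(n):=\iq\bigl((t(\mathbf Y_i,\beta(n)))_{i<N}\bigr).
\]
Like \eqref{eq:est}, this is a function of the observations alone.

\begin{theorem}
\label{thm:opt}
Assume {\rm(G)}, and let
\[
J_*(x):=\inf\{u^2/(2v):\Theta(u)=x\}.
\]
This is a good rate function. It is finite on $[0,\loynes]$ and vanishes
only at $\loynes$.

{\rm(i)} Let $\{T(n)\}$ be any estimators that converge in probability to
Loynes' exponent for each process $X_u$ with $g(u)<0$. Then, under the law
of $X$, every open set $O$ satisfies
\[
\liminf_{n\to\infty}n^{-\beta}\log P(T(n)\in O)\ge-\inf_{x\in O}J_*(x).
\]

{\rm(ii)} If $r=0$ and $G$ is strictly increasing, then
$\{\tilde\theta(n)\}$ satisfies the LDP at speed $n^\beta$ with rate
function $J_*$.
\end{theorem}

Part (i) allows estimators designed with knowledge of $\beta$, $f$ and $G$.
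In the setting of (ii), such knowledge cannot improve the rate function at
any point.

\begin{proof}
The properties of $J_*$ hold because $\Theta$ is continuous, equals
$\loynes$ at $0$, and has a zero.

(i) Let $\Sigma_k$ be the covariance matrix of $Z(1:k)$, and let
$\sigma_k^2=(\mathbf 1^T\Sigma_k^{-1}\mathbf 1)^{-1}$ be the variance of the
best linear unbiased estimator of its mean. For spectral densities of the
form in (G), Adenstedt \cite{Aden} proved that $\sigma_k^2\sim vk^{-\beta}$.
By the Neyman--Pearson lemma, a set that contains $Z(1:k)+u$ with
probability at least $1/2$ contains $Z(1:k)$ with probability at least
$\Phi(-|u|/\sigma_k)$. If $g(u)<0$ and $\Theta(u)\in O$, consistency for
$X_u$ therefore gives, for large $n$,
\[
P(T(n)\in O)\ge\Phi(-|u|/\sigma_{n+r})
=\exp\bigl(-(u^2/(2v)+o(1))n^\beta\bigr).
\]
This deals with every $x>0$ in $O$. A zero of $\Theta$ nearest to the origin
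is a limit of points with $g<0$, so the case $x=0$ follows by continuity.

(ii) Let $z_0$ be the zero of $G$, and fix $\epsilon\in(0,1)$. Call
$z\in\R^m$ regular if $|z_k|\le\rho$ for $k\le l$ and
\[
\Phi(s-\epsilon)<F_z(s)<\Phi(s+\epsilon)\quad\text{for }|s|\le4\rho .
\]
We claim that, with probability $1-o(\rho^{-2})$, all strings within $4/m$
of $Z(1:m)$ are regular. For the first condition,
$P(\|Z(1:l)\|>\rho-1)\le2le^{-(\rho-1)^2/2}=o(\rho^{-2})$. For the second,
let $s$ run over a grid of mesh $\epsilon/8$ in $[-5\rho,5\rho]$. Let
$\chi_s$ equal $1$ on $(-\infty,s]$ and $0$ on $[s+\epsilon/8,\infty)$, and
be linear in between. By \eqref{eq:gc}, the average
$m^{-1}\sum_{k\le m}\chi_s(Z(k))$ is within $e^{-13\rho^2}$ of its mean,
except with probability $\exp(-m^{\beta-o(1)})$. For large $n$ it then lies
in $[\Phi(s-\epsilon/8),\Phi(s+\epsilon/4)]$. A union bound over the grid
and monotonicity prove the claim. By Lemma~\ref{lem:profile}(b), outside a
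negligible event all but a proportion $o(\rho^{-2})$ of the $\zeta_i$ are
regular.

The map $z\mapsto G(z+U_i)$ preserves order. So, when $\zeta_i$ is regular,
\begin{equation}
\label{eq:rank}
\begin{gathered}
|\nu_i-\clip(z_0-U_i)|\le\epsilon,\qquad
|\hat z_{\X_i}(X(i+k))-\zeta_i(k)|\le\epsilon\quad(k\le l),\\
|G^{-1}(\hat G_{\X_i}(s))-U_i-s|\le\epsilon\quad(|s|\le3\rho).
\end{gathered}
\end{equation}
Both terms in the first inequality are bounded by $\rho$ for every $i$.
Hence $\|\nu-\clip(z_0-h_n)\|_2\le2\epsilon$ outside a negligible event. As
a map of $L^2$, $\clip$ is $1$-Lipschitz and converges to the identity
uniformly on compact sets. Since $\Lambda$ is good and $\epsilon$ is
arbitrary, $\nu$ is exponentially equivalent to $z_0-h_n$. Also
$w_b\to w_\beta$ in $L^2$ as $b\to\beta$. By Theorem~\ref{thm:ldp},
$\bar\nu$ is therefore exponentially equivalent to $z_0-u_n$, where
$u_n:=\langle w_\beta,h_n\rangle$.

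Fix $K,\delta>0$ and assume $\|h_n\|_2\le K$, so that
$|u_n|\le D:=K\|w_\beta\|_2$. Choose $\epsilon$ so that
Lemma~\ref{lem:local}(a) holds for $D,\delta$ with tolerance $5\epsilon$.
Outside a negligible event, $|\bar\nu-z_0+u_n|\le\epsilon$, and a
proportion at least $8/9-o(1)$ of the indices have $\zeta_i$ regular and
$|U_i|\le3K$. For these indices and large $n$, \eqref{eq:rank} gives
$|\nu_i-\bar\nu-(u_n-U_i)|\le2\epsilon$, and then
\[
\mathbf Y_i=G[z+u_n]\quad\text{for some }z\text{ with }
\max_{k\le l}|z_k-\zeta_i(k)|\le4\epsilon .
\]
Apply Lemma~\ref{lem:profile}(b) to the strings whose first $l$ coordinates
are within $4\epsilon$ of some $z$ violating the inequality in
Lemma~\ref{lem:local}(a), for some $|u|\le D$ and
$|b-\beta|\le\rho^{-1/2}$. Outside a negligible event, more than $3/4$ of
the values $t(\mathbf Y_i,\beta(n))$ are within $\delta$ of $\Theta(u_n)$,
and hence so is $\tilde\theta(n)$. Thus $\tilde\theta(n)$ is exponentially
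equivalent to $\Theta(\langle w_\beta,h_n\rangle)$. The contraction
principle and \eqref{eq:cap} complete the proof.
\end{proof}

{\bf Example.} Let $Z$ be standard fractional Gaussian noise with
$H\in(1/2,1)$, and let $X=Z-\mu$ with $\mu>0$. The kernel of $Q$ is
$H(2H-1)|s-s'|^{2H-2}$, so $\langle1,Q1\rangle=1$ and
\[
\Theta(u)=\inf_{x>0}\frac{(x+\mu-u)^2}{2x^{2-2H}}
=\frac{([\mu-u]^+)^{2H}}{2H^{2H}(1-H)^{2-2H}} .
\]
The optimal rate function, at speed $n^{2-2H}$, is
\[
J_*(x)=\frac{\mu^2}{2v}\Bigl(1-(x/\loynes)^{1/(2H)}\Bigr)^2,\qquad
v=\frac{2H\,\Gamma(3-2H)\,\Gamma(H+\frac12)}{\Gamma(\frac32-H)} .
\]
This input satisfies (D$_\gamma$) with $\gamma=2-2H$. So the speed in
Theorem~\ref{thm:general} cannot be improved, by any estimator, for any
$\gamma\in(0,1)$.

An i.i.d.\ Weibull input can produce the same pair $(\beta,\loynes)$, and
for it Theorem~\ref{thm:general} holds with every $\gamma<1$. The speed of
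estimation is therefore not determined by the tail of Loynes' distribution.
Nor is it determined by the summability of the covariances. If $H<3/4$ and
$X=|Z|-\mu$ with $\mu>\sqrt{2/\pi}$, the covariances of $X$ are summable,
yet (G) holds and the best speed is still $n^{2-2H}$.

{\bf Further questions.} Our results are asymptotic for each fixed process.
The windows grow slowly, and we make no claim about accuracy at moderate
sample sizes. Under a second order refinement of \eqref{eq:tail}, how fast
can the typical error shrink while the optimal rate function is retained?
Theorem~\ref{thm:general} gives only an upper bound on the error
probability. What is the optimal rate function for on--off sources?
Finally, is the bound of Theorem~\ref{thm:opt}(i) attained when $G$ is not
monotone?

\end{document}
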